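# A First-order Quadratic Programming Algorithm with a State-independent $O(\sqrt{\kappa}\log^2(1/\varepsilon))$ Iteration Bound for Linear Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear model predictive control (MPC), the dual quadratic program has a fixed and usually singular Hessian, and a linear term that depends on the state. We give a first-order algorithm that, at every feasible state, computes the optimal input sequence to relative accuracy $\varepsilon=2^{-p}$ with at most $9\lceil\sqrt{2\kappa}\rceil\,p(p+11)$ matrix-vector products. Here $\kappa$ is the largest eigenvalue of the dual Hessian divided by the smallest eigenvalue of its nonsingular principal submatrices. The primal cost must be strictly convex, but no constraint qualification, strict complementarity or bound on the multipliers is needed.

We also derive the iteration bound left open by Di Cairano, Brand and Bortoff for their line search-accelerated Parallel Quadratic Programming (PQP) algorithm. With bounded level sets and periodic line searches it needs $O(1/\varepsilon)$ iterations, and $O(1/\sqrt\varepsilon)$ if the Hessian is positive definite. Both orders are attained. For one fixed controller with $\kappa=2$, the worst state requires $\Omega(1/\varepsilon)$ iterations of PQP and $\Omega(1/\sqrt\varepsilon)$ iterations of the dual fast gradient method, under any restart rule.

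**Index Terms:** model predictive control, quadratic programming, first-order methods, complexity certification.

## I. Introduction

A linear model predictive controller solves a quadratic program (QP) at each sampling instant [1]. On embedded hardware the solver has a fixed time slot. The relevant measure of its speed is therefore the largest number of iterations over all the states that the plant may reach.

Di Cairano, Brand and Bortoff [2] solve the dual of this QP by Parallel Quadratic Programming (PQP), a multiplicative update due to Brand and Chen [3] and related to [4], [5]. They interleave it with a projection-free line search. Remarks 2 and 3 of [2] describe an iteration count proportional to the number $p$ of bits of accuracy, and report experiments that suggest a square-root dependence on the condition number of the Hessian. The derivation of an iteration bound is listed as future work. A bound that depends only on the Hessian and on $p$ would suit MPC well, because the Hessian does not change with the state. However, the dual Hessian is singular as soon as there are more constraints than primal variables.

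For input bounds alone, the primal fast gradient method has such a bound [6]. For general polyhedral constraints, the dual fast gradient method is certified with $O(1/\sqrt\varepsilon)$ iterations, given a bound on the multipliers [7]. Gradient methods and restarted fast gradient methods converge linearly on each singular problem [8]–[10], but the constants involve the linear term of the cost. They can be unbounded near a state where the active constraints become linearly dependent. We show that this slowdown actually occurs.

The same issue arises in linear programming, where the linear rate of restarted primal-dual methods depends on the right-hand side and on the cost [11]. Bounds that depend only on the matrices are known for algorithms that solve linear systems [12], [13]. The closest first-order result that we know is due to Cole, Hertrich, Tao and Végh [14]. It concerns linear programs. Its number of gradient steps is polynomial in the dimensions and in a circuit imbalance measure of the matrix, and polylogarithmic in the other data. We share with [14] the idea of refining the solution scale by scale through a sensitivity bound that involves only the matrix.

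In this paper we first determine the worst-case order of the algorithm of [2], and find that no choice of line search schedule gives the desired bound. Our main result, Theorem 3, is a different algorithm that needs $O(\sqrt\kappa\,p^2)$ iterations for every linear term for which the problem has a solution. The number $\kappa$ depends only on the Hessian, and it is the usual condition number when the Hessian is nonsingular. An iteration consists of one matrix-vector product and a few componentwise operations. To our knowledge, this is the first first-order bound for singular problems of this form that is uniform in the linear term, polylogarithmic in the accuracy, and proportional to $\sqrt\kappa$ with no further dimension factor.

The result has three limitations. The count is quadratic in $p$ rather than linear. The number $\kappa$ can be large and its definition is combinatorial, although the controller need not know it. Finally, the new algorithm clips one vector at zero, so unlike PQP it is not projection-free.

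Section II analyzes the algorithm of [2]. Section III introduces the new algorithm and proves its bound. Section IV applies the results to MPC, Section V contains two analytical case studies, and Section VI concludes.

*Notation:* $[z]_i$ is the $i$th component of $z$, a prime denotes transposition, and $\mathbf 1$ is the vector of ones. Vector inequalities and the operations $a^+=\max(a,0)$, $a^-=\max(-a,0)$ are componentwise, while $\succeq$ is the semidefinite order. We write $0\le z\perp s\ge0$ if $z,s\ge0$ and $z's=0$. The Euclidean and spectral norms are both $\|\cdot\|$, and $\|z\|_H^2=z'Hz$. For an index set $B$, $A_B$ is the corresponding set of columns of $A$ and $H_{BB}$ is the principal submatrix of $H$.

## II. Iteration Bounds for Line Search-accelerated PQP

Consider the problem

$$\min_{z\ge0}\; J(z)=\tfrac12z'Hz+F'z,\tag{1}$$

where $H\succeq0$ and $H\ne0$. Throughout the paper we assume that (1) has an optimal solution $z^*$. It satisfies

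$$0\le z^*\perp\nabla J(z^*)\ge0,\qquad J^*=J(z^*)=-\tfrac12\|z^*\|_H^2.\tag{2}$$

In this section $H$ has a positive diagonal. As in [2], $\phi$ is a diagonal matrix with $[\phi]_{ii}\ge[H^-\mathbf 1]_i$. Let $g_h=\nabla J(z_h)$ and $a_h=(H^++\phi)z_h+F^+$. The PQP update is

$$[z_{h+1}]_i=\frac{[(H^-+\phi)z_h+F^-]_i}{[a_h]_i}[z_h]_i=[z_h]_i-\frac{[z_h]_i}{[a_h]_i}[g_h]_i,\tag{3}$$

where zero components are left at zero. The line search minimizes $J$ exactly along $g_h^-$.

We call a *pair* an update (3) immediately followed by a line search. If a line search follows every $n_{\rm ls}$ updates, then $j$ pairs are completed in $j(n_{\rm ls}+1)$ iterations.

### A. Upper bounds

Let $\delta_h=J(z_h)-J(z_{h+1})$. The first lemma is a quantitative form of the auxiliary function argument of [2], [4].

**Lemma 1:** A line search satisfies $2\|H\|\delta_h\ge\|g_h^-\|^2$. An update (3) satisfies

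$$2\delta_h\ge\sum_i\frac{[z_h]_i}{[a_h]_i}[g_h]_i^2=\sum_i\frac{[a_h]_i}{[z_h]_i}[z_{h+1}-z_h]_i^2\ge\|z_{h+1}-z_h\|_H^2,\tag{4}$$

where the sums run over the support of $z_h$.

*Proof:* The exact line search does at least as well as the step length $1/\|H\|$, which gives the first claim.

For the second, restrict all vectors and matrices to the support of $z=z_h$, and let $P=H^++\phi$. For every $\xi$,

$$\sum_i\frac{[Pz]_i}{[z]_i}[\xi]_i^2-\xi'P\xi=\frac12\sum_{i,l}[P]_{il}[z]_i[z]_l\Big(\frac{[\xi]_i}{[z]_i}-\frac{[\xi]_l}{[z]_l}\Big)^2\ge0 .$$

Also $P-H=H^-+\phi\succeq0$ by diagonal dominance. Hence $\mathcal K=\mathrm{diag}(a_h)\mathrm{diag}(z)^{-1}\succeq H$. The step is $d=-\mathcal K^{-1}g_h$, so $\delta_h=\|d\|_{\mathcal K}^2-\frac12\|d\|_H^2\ge\frac12\|d\|_{\mathcal K}^2$. ∎

**Theorem 1:** Let $R>0$ be such that $\|z\|\le R$ for all $z\ge0$ with $J(z)\le J(z_0)$. Let $\Lambda=\|H^++\phi\|+\|F^+\|/R$. Once $j\ge1$ pairs have been completed,

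$$J(z_h)-J^*\le\frac{12\Lambda R^2}{j},\qquad\text{and}\qquad J(z_h)-J^*\le\frac{1152\,\Lambda^2R^2}{\mu j^2}\ \text{ if }H\succeq\mu I\succ0.\tag{5}$$

Moreover, by the end of pair $2j$ some iterate has satisfied

$$\|g_h^-\|\le7\Lambda R/j,\qquad|z_h'g_h|\le5\Lambda R^2/j.\tag{6}$$

*Proof:* The cost does not increase, so $\|z_h\|\le R$ and $\|a_h\|\le\Lambda R$. Also $\|H\|\le\Lambda$, because $H\preceq H^++\phi$.

Consider a pair that starts at $z_h$. Let $\delta=\delta_h+\delta_{h+1}$ and $\Delta=J(z_h)-J^*$. By Lemma 1,

$$\|g_h^-\|\le\|g_{h+1}^-\|+\sqrt\Lambda\,\|z_{h+1}-z_h\|_H\le\sqrt{2\Lambda}\big(\sqrt{\delta_{h+1}}+\sqrt{\delta_h}\big)\le2\sqrt{\Lambda\delta}.\tag{7}$$

For $0\le b\le z_h$, (4) and the Cauchy–Schwarz inequality give

$$b'|g_h|\le\sqrt{2\delta\,a_h'b}\le\sqrt{2\delta\Lambda R\|b\|}.\tag{8}$$

Both vectors $(z_h-z^*)^\pm$ have norm at most $\varrho=\min\{R,\|z_h-z^*\|\}$. By convexity, (7) and (8),

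$$\Delta\le(g_h^+)'(z_h-z^*)^++(g_h^-)'(z_h-z^*)^-\le(\sqrt2+2)\sqrt{\Lambda R\varrho\,\delta}.$$

Thus $\Delta^2\le12\Lambda R\varrho\,\delta$.

As long as the error is positive, each pair increases $1/\Delta$ by at least $\delta/\Delta^2\ge1/(12\Lambda R^2)$. If $H\succeq\mu I$, then $\varrho\le\sqrt{2\Delta/\mu}$, and each pair increases $\Delta^{-1/2}$ by at least $\delta/(2\Delta^{3/2})\ge\sqrt\mu/(24\sqrt2\Lambda R)$. This proves (5).

By (5), one of the pairs $j+1,\dots,2j$ has $\delta\le12\Lambda R^2/j^2$. For that pair, (7) and (8) with $b=z_h$ give (6). ∎

### B. Lower bounds

For $\nu,\eta\ge0$ let

$$H=\begin{bmatrix}1&1\\1&1+\nu\end{bmatrix},\qquad F=\begin{bmatrix}-1\\\eta-1\end{bmatrix}.\tag{9}$$

Then $z^*=[1\ 0]'$ is optimal, and

$$J(z)-J^*=\tfrac12(\mathbf 1'z-1)^2+\eta[z]_2+\tfrac\nu2[z]_2^2 .$$

An *accelerated PQP sequence* is any sequence of updates (3) and of moves that decrease no component and do not increase $J$. This covers every line search schedule and every non-negative search direction.

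**Theorem 2:** The following hold for problem (9).

1. Let $\nu=0$, $0<\eta\le1/4$ and $z_0=\frac12\mathbf 1$. An accelerated PQP sequence needs at least $1/(16\eta)$ updates to reach $J-J^*\le\eta/8$.
2. Let $\eta=0$, $0<\nu\le1$, $0<\varepsilon\le\nu/128$, and $z_0=[1-t\ \ t]'$ with $t=\sqrt{32\varepsilon/\nu}$. An accelerated PQP sequence needs at least $1/(46\sqrt{\nu\varepsilon})$ updates to reach $J-J^*\le\varepsilon$.
3. Let $\nu=0$ and $0<\eta\le1/4$. Consider the fast gradient method
$$w_h=z_h+\theta_h(z_h-z_{h-1}),\qquad z_{h+1}=\big(w_h-\nabla J(w_h)/\|H\|\big)^+,$$
with $z_{-1}=z_0\in\{0,\frac12\mathbf 1\}$ and arbitrary $\theta_h\in[0,1]$, which includes all restart rules. Then $J(z_h)-J^*>\eta/8$ for all $h\le1/\sqrt\eta$.

*Proof:* In the first two cases $z_0=[1-t\ \ t]'$ with $t\le1/2$, the initial error $\Delta_0=\eta t+\nu t^2/2$ is at most $1/8$, and the target requires $[z]_2\le t/4$. Since the cost does not increase, $[a_h]_2\ge\mathbf 1'z_h\ge1/2$. By (4), an update decreases $\sqrt{[z]_2}$ by at most

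$$|[z_{h+1}-z_h]_2|/\sqrt{[z_h]_2}\le2\sqrt{\delta_h}.$$

The other moves do not decrease it. Reaching the target with $m$ updates therefore requires $\sqrt t/2\le2\sqrt{m\Delta_0}$, that is, $m\ge t/(16\Delta_0)$. This gives the first two claims.

In the third case the claim is clear for $h=0$. Let $t_h=[z_h]_1-[z_h]_2$. Before clipping, a step produces a vector whose components have sum $1-\eta/2$ and difference $t_h+\theta_h(t_h-t_{h-1})+\eta/2$. By induction, for $1\le h\le1/\sqrt\eta$ no clipping occurs,

$$0\le t_h-t_{h-1}\le h\eta/2,\qquad 0\le t_h\le\eta h(h+1)/4\le1/2 .$$

Hence $[z_h]_2\ge3/16$. ∎

In these examples $R=3/2$ is admissible and $\Lambda\le3+\|\phi\|$. In the second, the smallest eigenvalue of $H$ lies in $[\nu/3,\nu/2]$. Thus, for fixed $n_{\rm ls}$, both bounds in (5) are sharp up to constants. A square root of the condition number does appear in the worst-case count for PQP, but it multiplies $\varepsilon^{-1/2}$ and not $\log(1/\varepsilon)$.

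## III. An Algorithm with a Bound that Depends Only on the Hessian

**Definition 1:** For a given $L\ge\|H\|$, let

$$\mu=\min\{\lambda_{\min}(H_{BB}):B\ne\emptyset,\ H_{BB}\text{ nonsingular}\},\qquad\kappa=L/\mu .$$

If $H\succ0$ and $L=\|H\|$, then $\kappa$ is the condition number of $H$. For (9) with $\nu=0$ we have $\mu=1$ and $\|H\|=2$.

In that example a multiplier must travel a distance of order one along a direction of slope $\eta$. This requires steps much longer than $1/L$, which would normally be unstable. Algorithm 1 lets a vector $z$ take steps that are longer by a factor $1/\alpha$, and stabilizes them by letting $z$ enter the gradient only through $(1-\alpha)\bar v+\alpha z$, where $\bar v$ is a fixed anchor. The anchor is then released by increasing $\alpha$ geometrically to one.

---

**Algorithm 1** Feasibility and release cycles

**Input:** $H$, $F$, $L$, integers $q\ge2$ and $p\ge1$. Set $\beta=1/(q+1)$ and $v=0$.

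**For** $j=1,\dots,p$:

1. *Feasibility phase.* Set $\zeta=v$. For $h=0,\dots,15q-1$, with $\theta=2/(h+2)$, compute in this order
$$\zeta\leftarrow\zeta+\frac{\big(\nabla J((1-\theta)v+\theta\zeta)\big)^-}{\theta L},\qquad v\leftarrow(1-\theta)v+\theta\zeta .$$

2. *Release phase.* Set $\bar v=v_0=v$, $z_0=0$, $T=18q(j+4)$ and $\alpha_h=2^{(h-T)/(18q)}$. For $h=1,\dots,T$ compute
$$\begin{aligned}w_h&=(1-\beta)v_{h-1}+\beta\big((1-\alpha_h)\bar v+\alpha_hz_{h-1}\big),\\ z_h&=\Big(z_{h-1}-\frac{\nabla J(w_h)}{2\beta L\alpha_h}\Big)^+,\\ v_h&=w_h+\beta\alpha_h(z_h-z_{h-1}).\end{aligned}\tag{10}$$

3. Set $v=v_T$ and $z=z_T$.

**Output:** $v$ and $z$.

---

The feasibility phase uses the line search direction of [2] with Nesterov's momentum [15]. For $\alpha_h\equiv1$, (10) would be a fast gradient iteration with constant weight, in the form studied in [16], [17]. Contraction towards an anchor also appears in [18], and varying $\alpha_h$ is akin to varying the penalty in the proximal method of multipliers [19]. All coefficients are fixed in advance, and only a constant number of vectors is stored.

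### A. Convergence of the algorithm

We prove three facts.

1. The error in the seminorm $\|\cdot\|_H$ is bounded by two residuals, with a constant independent of $F$.
2. The feasibility phase makes the residuals small at the start of the release phase.
3. The growth of the residuals during the release phase is bounded independently of its length.

The first lemma follows from the piecewise affine structure of parametric QPs. Sensitivity bounds of this type are classical [20], [21].

**Lemma 2:** If $0\le z\perp\nabla J(v)+e\ge0$, then for every $\alpha\ge0$,

$$\|v-z^*\|_H\le\|e\|/\sqrt\mu+\|v-\alpha z-(1-\alpha)z^*\|_H .\tag{11}$$

*Proof:* Write $H=A'A$. For $t\in[0,1]$, the polyhedron $\mathcal P_t=\{y:A'y+F+te\ge0\}$ contains $(1-t)Az^*+tAv$. Let $\Pi_t$ be the Euclidean projection onto it. Then $y=\Pi_t(b)$ if and only if, for some $\lambda$,

$$y=b+A\lambda,\qquad0\le\lambda\perp A'y+F+te\ge0 .$$

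Fix $b=(1-\alpha)Az^*$. The choices $\lambda=\alpha z^*$ and $\lambda=\alpha z$ show that $Az^*=\Pi_0(b)$ and $Av=\Pi_1(A(v-\alpha z))$. Since $\Pi_1$ is nonexpansive, it suffices to prove that $\|\Pi_1(b)-\Pi_0(b)\|\le\|e\|/\sqrt\mu$.

By Carathéodory's theorem, for each $t$ the multiplier can be chosen with a support $B$, possibly empty, such that $A_B$ has independent columns. The constraints in $B$ are active, so

$$\lambda_B=-H_{BB}^{-1}(A'b+F+te)_B,\qquad y=b+A_B\lambda_B .$$

For fixed $B$, the values of $t$ at which these formulas give $\lambda_B\ge0$ and $y\in\mathcal P_t$ form a closed interval. On that interval $\Pi_t(b)=y$ is affine in $t$, and its derivative has norm

$$\|A_BH_{BB}^{-1}e_B\|=(e_B'H_{BB}^{-1}e_B)^{1/2}\le\|e\|/\sqrt\mu .$$

Finitely many such intervals cover $[0,1]$, which proves the claim. ∎

**Lemma 3:** If a feasibility phase starts from $v$ with $\|v-z^*\|_H\le\Delta$, then its output $\bar v$ satisfies

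$$\|\bar v-z^*\|_H\le\Delta,\qquad\|(\nabla J(\bar v))^-\|\le\frac{2\sqrt L\,\Delta}{15q}.\tag{12}$$

*Proof:* The function $f(y)=\frac12\|(A'y+F)^-\|^2$ is convex, and its gradient $-A(A'y+F)^-$ is $L$-Lipschitz. By (2) it vanishes at $y^*=Az^*$. In the variables $y=Av$ and $\chi=A\zeta$, the phase is the fast gradient method for $f$. We recall the standard estimate [17].

Let $\hat y=(1-\theta_h)y_h+\theta_h\chi_h$, so that $\nabla f(\hat y)=\theta_hL(\chi_h-\chi_{h+1})$. Smoothness and convexity give

$$\begin{aligned}f(y_{h+1})&\le(1-\theta_h)f(y_h)+\theta_h\nabla f(\hat y)'(\chi_{h+1}-y^*)+\tfrac{L\theta_h^2}{2}\|\chi_{h+1}-\chi_h\|^2\\&=(1-\theta_h)f(y_h)+\tfrac{L\theta_h^2}{2}\big(\|\chi_h-y^*\|^2-\|\chi_{h+1}-y^*\|^2\big).\end{aligned}$$

Since $\theta_0=1$ and $(1-\theta_h)/\theta_h^2\le1/\theta_{h-1}^2$, it follows that

$$f(y_{h+1})/\theta_h^2+\tfrac L2\|\chi_{h+1}-y^*\|^2\le\tfrac L2\Delta^2 .$$

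Thus every $\chi_h$, and by convexity every $y_h$, lies within distance $\Delta$ of $y^*$. The last step has $\theta_h=2/(15q+1)$, which gives the second bound. ∎

For the release phase, let $\gamma=2^{1/(18q)}-1$, so that $\alpha_h=(1+\gamma)\alpha_{h-1}$. Let $M=\beta(2LI-H)$. Using $t\le\exp(t)-1\le t/(1-t)$ for $0\le t<1$, and $q\ge2$, we have

$$\frac1{26q}\le\gamma\le\frac1{25q},\qquad\beta LI\preceq M\preceq2\beta LI.\tag{13}$$

Define $u_0=M^{-1}(\nabla J(\bar v))^-$ and $u_h=\alpha_h(z_h-z_{h-1})$ for $h\ge1$. For $h\ge0$ define

$$r_h=(1-\alpha_h)\bar v+\alpha_hz_h-v_h,\qquad E_h=\big(q\|u_h\|_M^2+\|r_h\|_H^2\big)^{1/2}.$$

The next lemma is the central step. Comparing consecutive optimality conditions is the usual way to show that proximal residuals decrease when the step size is fixed. Here the step size changes by an exponentially large factor, but the additional terms telescope.

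**Lemma 4:** For $0\le h\le T$,

$$0\le z_h\perp\nabla J(v_h)+Mu_h\ge0,\tag{14}$$

$$E_h^2\le E_0^2+\tfrac1{25}\|v_h-\bar v\|_H^2 .\tag{15}$$

*Proof:* Let $s_h=\nabla J(v_h)+Mu_h$. For $h=0$ we have $z_0=0$ and $s_0=(\nabla J(\bar v))^+$. For $h\ge1$ we have $v_h=w_h+\beta u_h$, and hence

$$s_h=\nabla J(w_h)+2\beta Lu_h=2\beta L\alpha_h\Big(z_{h-1}-\frac{\nabla J(w_h)}{2\beta L\alpha_h}\Big)^- .$$

This proves (14). Consequently

$$u_h'(s_h-s_{h-1})=-\alpha_h(z_{h-1}'s_h+z_h's_{h-1})\le0.\tag{16}$$

Let $\xi_h=v_h-\bar v$ and $d_h=\alpha_h(z_h-\bar v)=\xi_h+r_h$. By (10), $\xi_h=(1-\beta)\xi_{h-1}+\beta d_h$, and so

$$\xi_h-\xi_{h-1}=r_h/q.\tag{17}$$

Thus $s_h-s_{h-1}=Hr_h/q+M(u_h-u_{h-1})$. Multiplying (16) by $2q$ and using $2u_h'M(u_h-u_{h-1})\ge\|u_h\|_M^2-\|u_{h-1}\|_M^2$, we obtain

$$q\|u_h\|_M^2-q\|u_{h-1}\|_M^2+2r_h'Hu_h\le0.\tag{18}$$

Next, by (17),

$$u_h=d_h-(1+\gamma)d_{h-1}=(1+1/q)r_h-(1+\gamma)r_{h-1}-\gamma\xi_{h-1}.$$

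The two cross terms in $2r_h'Hu_h$ are bounded by

$$2(1+\gamma)r_h'Hr_{h-1}\le(1+\gamma)^2\|r_h\|_H^2+\|r_{h-1}\|_H^2,$$

$$2r_h'H\xi_{h-1}=2q(\xi_h-\xi_{h-1})'H\xi_{h-1}\le q\big(\|\xi_h\|_H^2-\|\xi_{h-1}\|_H^2\big).$$

Since $(1+\gamma)^2\le1+2/q$, it follows that

$$2r_h'Hu_h\ge\|r_h\|_H^2-\|r_{h-1}\|_H^2-\gamma q\big(\|\xi_h\|_H^2-\|\xi_{h-1}\|_H^2\big).$$

Together with (18), this shows that $E_h^2-\gamma q\|\xi_h\|_H^2$ does not increase with $h$. As $\xi_0=0$ and $\gamma q\le1/25$, (15) follows. ∎

**Theorem 3:** Let $H\succeq0$ be nonzero, and let $q\ge\sqrt{2\kappa}$ be an integer. Algorithm 1 performs at most

$$9\,q\,p\,(p+11)$$

products with $H$. For every $F$ such that (1) has a solution $z^*$, its output satisfies $z\ge0$ and

$$\|v-z^*\|_H\le2^{-p}\|z^*\|_H,\tag{19a}$$

$$J(z)+\tfrac12\|v\|_H^2\le2^{11-p}|J^*|,\tag{19b}$$

$$J(z)-J^*\le2^{11-p}|J^*|.\tag{19c}$$

*Proof:* The number of products is $\sum_{j=1}^p(15q+18q(j+4))=9qp^2+96qp$.

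Let $\rho=\|z^*\|_H$. If $\rho=0$, then $F=\nabla J(z^*)\ge0$, all iterates are zero, and (19) holds. Assume $\rho>0$. Suppose that cycle $j$ starts with

$$\|v-z^*\|_H\le\Delta,\qquad\Delta=2^{1-j}\rho,$$

which is true for $j=1$.

*Initial residual.* By Lemma 3, $\|\bar v\|_H\le2\rho$. Since $r_0=-\alpha_0\bar v$ and $\alpha_0=2^{-j-4}$, we have $\|r_0\|_H\le\Delta/16$. By (12), (13) and $q+1\le3q/2$,

$$E_0^2\le\frac{q(q+1)}{L}\cdot\frac{4L\Delta^2}{225q^2}+\frac{\Delta^2}{256}\le0.032\,\Delta^2 .\tag{20}$$

*Error bound.* Let $e_h=Mu_h$. By (13) and the choice of $q$,

$$\|e_h\|^2\le\frac{2L}{q^2}\,q\|u_h\|_M^2\le\mu\,q\|u_h\|_M^2 .\tag{21}$$

Apply Lemma 2 to (14) with $\alpha=\alpha_h$. Since $v_h-\alpha_hz_h=(1-\alpha_h)\bar v-r_h$,

$$\|v_h-z^*\|_H\le\frac{\|e_h\|}{\sqrt\mu}+\|r_h\|_H+(1-\alpha_h)\Delta\le\sqrt2E_h+(1-\alpha_h)\Delta .\tag{22}$$

*Contraction.* Let $\sigma=\sqrt2E_T/\Delta$. As $\alpha_T=1$, (22) gives $\|v_T-\bar v\|_H\le(1+\sigma)\Delta$. Then (15) and (20) yield

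$$\frac{\sigma^2}2-\frac{(1+\sigma)^2}{25}\le0.032 .$$

The left-hand side equals $0.035$ at $\sigma=1/2$ and increases for $\sigma\ge1/2$. Therefore

$$\|v_T-z^*\|_H\le\sqrt2E_T\le\Delta/2 .\tag{23}$$

This completes the induction and proves (19a).

*Size of $z$.* By (22), $\|v_h-\bar v\|_H\le2\Delta+\sqrt2E_h$ for all $h$. Then (15) and (20) give

$$E_h\le0.18\Delta+\tfrac15(2\Delta+\sqrt2E_h),$$

so $E_h\le0.81\Delta$. Hence $\|u_h\|^2\le\frac{q+1}{qL}E_h^2\le\Delta^2/L$. Using $\Delta/\alpha_0=32\rho$ and (13),

$$\|z_T\|\le\sum_{h=1}^T\frac{\|u_h\|}{\alpha_h}\le\frac{\Delta}{\sqrt L\,\alpha_0\gamma}\le\frac{832\,q\rho}{\sqrt L}.$$

*Cost.* In the last cycle $\Delta/2=2^{-p}\rho$ and $r_T=z-v$. By (21) and (23), $\|e_T\|\le2^{-p}\rho\sqrt L/q$ and $\|z-v\|_H\le2^{-p}\rho$. By (14), $z'\nabla J(v)=-z'e_T$. Therefore

$$J(z)+\tfrac12\|v\|_H^2=\tfrac12\|z-v\|_H^2+z'\nabla J(v)\le833\cdot2^{-p}\rho^2 .$$

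Finally, (19a) gives $\frac12\|v\|_H^2\ge\frac12\rho^2-2^{-p}\rho^2$, so $J(z)-J^*\le834\cdot2^{-p}\rho^2$. Since $\rho^2=2|J^*|$, (19b) and (19c) follow. ∎

**Remark 1:** The factor $\sqrt\kappa$ is needed already for $H\succ0$. Nesterov's tridiagonal example [15] has a positive minimizer, so it is an instance of (1). In high dimension it forces $\Omega(\sqrt\kappa\,p)$ products on any method that starts at zero and enlarges the support of its vectors only through gradient evaluations. We do not know whether the second factor $p$ is necessary for singular $H$.

### B. Linear programs

Because Theorem 3 is uniform in $F$, a linear cost can be added to a least squares term with an arbitrarily small weight.

**Corollary 1:** Suppose that the linear program $\min\{c'z:Az=b,\ z\ge0\}$ has a solution $z^\circ$, and is scaled so that $\|A\|=1$ and $\|b\|,\|c\|\le1$. Let $\kappa$ be given by Definition 1 for $H=A'A$ and $L=1$, and let $0<\varepsilon\le1/2$. With $O(\sqrt\kappa\log^2(\kappa/\varepsilon))$ products with $A$ and $A'$, Algorithm 1 finds $z\ge0$ such that $\|Az-b\|\le\varepsilon$ and $c'z\le c'z^\circ+\varepsilon$.

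*Proof:* The dual program has an optimal solution $\lambda=A_BH_{BB}^{-1}c_B$ for some column basis $B$, so $\|\lambda\|\le\sqrt\kappa$. Hence $c'(z-z^\circ)\ge-\sqrt\kappa\|Az-b\|$ for all $z\ge0$.

Take $\tau=\varepsilon/(4\sqrt\kappa)$ and $F=\tau c-A'b$. Then (1) is bounded below and thus has a solution. If $z\ge0$ and $J(z)-J^*\le\omega$, comparison with $z^\circ$ gives

$$\tfrac12\|Az-b\|^2+\tau c'(z-z^\circ)\le\omega .$$

It follows that $c'(z-z^\circ)\le\omega/\tau$ and $\|Az-b\|\le\varepsilon/2+\sqrt{2\omega}$. The case $\omega=0$ shows that $\|Az^*\|\le5/4$, so $|J^*|\le1$. Now take $\omega=\tau\varepsilon/2$, and apply (19c) with $q=\lceil\sqrt{2\kappa}\rceil$ and $p=11+\lceil\log_2(1/\omega)\rceil$. ∎

For $A$ of full row rank, $\sqrt\kappa=\|A\|\max_B\|A_B^{-1}\|$, where $B$ ranges over the bases. The bound is linear in this quantity up to logarithms. Unlike the bound of [14], which uses a related but different condition measure, it has no explicit dependence on the dimensions.

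## IV. Constrained Linear MPC

After the dynamics are eliminated, the MPC problem at state $x$ is

$$\min_U\;V(U)=\tfrac12U'QU+x'C'U+\tfrac12x'\Omega x\qquad\text{s.t.}\quad GU\le Sx+W.\tag{24}$$

As in [2], $Q\succ0$ and $V\ge0$, and we assume $G\neq0$. The dual of (24) is (1) with

$$H=GQ^{-1}G',\qquad F=(S+GQ^{-1}C)x+W .$$

It has a solution whenever (24) is feasible. Let $U(v)=-Q^{-1}(Cx+G'v)$. Then $U(0)$ is the unconstrained minimizer, and we write $V_0=V(U(0))$. The Lagrange dual function is $V_0-J(z)$, the optimal input sequence is $U^*=U(z^*)$, and

$$Sx+W-GU(v)=\nabla J(v),\quad V(U(v))=V_0+\tfrac12\|v\|_H^2,\quad\|U(v)-U^*\|_Q=\|v-z^*\|_H.\tag{25}$$

With absolute tolerances, the termination conditions of [2] for a primal-dual pair $(U,z)$ are

$$GU\le Sx+W+\varepsilon_c\mathbf 1,\qquad V(U)-V_0+J(z)\le\varepsilon_J.\tag{26}$$

**Theorem 4:** Let $q=\lceil\sqrt{2\kappa}\rceil$. At every state where (24) is feasible, with optimal value $V^*$, the output $U=U(v)$, $z$ of Algorithm 1 satisfies

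$$\|U-U^*\|_Q\le2^{-p}\|U(0)-U^*\|_Q,\qquad[GU-Sx-W]_i\le2^{-p}\sqrt{2[H]_{ii}V^*},$$

$$|V(U)-V^*|\le3\cdot2^{-p}V^*,\qquad V(U)-V_0+J(z)\le2^{11-p}V^*.$$

In particular, at all feasible states with $V^*\le\bar V$, conditions (26) hold after at most $9qp(p+11)$ iterations, where

$$p=\Big\lceil\log_2\max\big\{2,\ \sqrt{2L\bar V}/\varepsilon_c,\ 2^{11}\bar V/\varepsilon_J\big\}\Big\rceil .\tag{27}$$

*Proof:* By (25), $|J^*|=\frac12\|z^*\|_H^2=V^*-V_0\le V^*$. The first bound is (19a) and the fourth follows from (19b). The second follows from

$$-[\nabla J(v)]_i\le|[H(v-z^*)]_i|\le\sqrt{[H]_{ii}}\,\|v-z^*\|_H .$$

The third follows from $\big|\|v\|_H^2-\|z^*\|_H^2\big|\le3\cdot2^{-p}\|z^*\|_H^2$. ∎

**Remark 2:** If $\kappa$ is unknown, the controller can run Algorithm 1 with $p$ from (27) and $q=2,4,8,\dots$, checking (26) after each run. It stops after at most $36\sqrt{2\kappa}\,p(p+11)$ iterations in total.

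Theorem 1 also gives a certificate for the PQPMPC controller of [2], which uses $U=U(z_h)$.

**Corollary 2:** Suppose that $G$ has no zero row and that $GU_s\le Sx+W-\sigma_s\mathbf 1$ for some $U_s$ and $\sigma_s>0$. Let $z_0>0$, let $R=(V(U_s)-V_0+J(z_0))/\sigma_s$, and let $\Lambda$ be as in Theorem 1. With a line search after every $n_{\rm ls}$ updates, PQPMPC meets (26) within

$$2(n_{\rm ls}+1)\big\lceil\max\{7\Lambda R/\varepsilon_c,\ 5\Lambda R^2/\varepsilon_J\}\big\rceil$$

iterations.

*Proof:* Evaluating the Lagrangian at $U_s$ gives $V_0-J(z)\le V(U_s)-\sigma_s\mathbf 1'z$ for $z\ge0$. Hence $R$ bounds the level set. By (25), the constraint violation of $U(z_h)$ is $g_h^-$ and the duality gap is $z_h'g_h$. The claim follows from (6). ∎

## V. Case Studies

Both case studies are analytical. We report no timing experiments.

### A. A constrained double integrator

Consider the sampled double integrator

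$$x(k+1)=\begin{bmatrix}1&1\\0&1\end{bmatrix}x(k)+\begin{bmatrix}1/2\\1\end{bmatrix}u(k).$$

Take horizon one, the cost $[x(k+1)]_1^2+u(k)^2/4$, and the constraints $u(k)\ge-1$ and $[x(k+1)]_2\ge-1$. At the state $x=[2-\eta\ \ \eta]'$, $\eta\ge0$, the dual problem is (9) with $\nu=0$, and $V^*=5/2$. The two constraints coincide when the velocity $\eta$ is zero.

Let $\varepsilon_c=\varepsilon_J=\varepsilon\le1/64$ and $\eta=16\varepsilon$. Since $\mathbf 1'z^*=1$, any input that meets the first condition in (26) has cost at least $V^*-\varepsilon$. Thus (26) requires $J(z)-J^*\le2\varepsilon=\eta/8$, however the input is recovered from the dual iterates. Theorems 2 and 4 give the following counts, with the starting points stated in Theorem 2.

| Method | Iterations to meet (26) |
|---|---|
| PQP, any line search schedule | at least $1/(256\varepsilon)$ |
| Dual fast gradient, any restart rule | more than $1/(4\sqrt\varepsilon)$ |
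| Algorithm 1 ($\kappa=2$) | at most $18p(p+11)$, with $p=13+\lceil\log_2(1/\varepsilon)\rceil$ |

The separation is exponential in the number of bits. Our constants are not tuned, and on this small example the last bound falls below the second only at very tight tolerances.

### B. Amplitude and rate constraints

Consider any linear plant with horizon $N$ and with two-sided bounds on each input and on each input increment. The active constraints become linearly dependent whenever an input ramps at its maximum rate and lands exactly on its amplitude bound.

After a permutation, $G$ is block diagonal with one block per input channel. Each block has $N$ columns and squared norm at most $2(1+4)=10$. Each row has at most one entry $+1$, at most one entry $-1$, and no other nonzero entries, so the blocks are totally unimodular.

Any $m$ independent rows of a block contain a nonsingular $m\times m$ submatrix, whose inverse has entries in $\{0,\pm1\}$. Their smallest singular value is therefore at least $1/m\ge1/N$. Hence $\mu\ge1/(N^2\lambda_{\max}(Q))$, and with $L=10/\lambda_{\min}(Q)$,

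$$\kappa\le10N^2\,\mathrm{cond}(Q).$$

Algorithm 1 with $q=\lceil N\sqrt{20\,\mathrm{cond}(Q)}\,\rceil$ thus delivers $p$ bits at every feasible state in $O(N\sqrt{\mathrm{cond}(Q)}\,p^2)$ iterations. No enumeration of states or active sets is needed.

## VI. Conclusions

We have shown that the dual QP of linear MPC can be solved to $p$ bits of relative accuracy with $O(\sqrt\kappa\,p^2)$ matrix-vector products at every feasible state, where $\kappa$ depends only on the dual Hessian. We have also obtained iteration bounds of sharp order for line search-accelerated PQP on problems with bounded level sets. Neither PQP nor the restarted dual fast gradient method has a bound that is both polynomial in $p$ and uniform in the state. It remains open whether $p^2$ can be reduced to $p$ without a dimension factor, and whether a purely multiplicative iteration can attain the same bound.
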